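\documentclass[12pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{re}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Rey}{\mathcal{R}e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\title[Fine at the Wall, Coarse in the Bulk]{Fine at the Wall, Coarse in the Bulk: Graded Nudging for Bounded 2D Navier--Stokes Flows in a Physical Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nudging recovers a two-dimensional viscous flow even when a thin layer along the wall is unobserved, provided the rest of the domain carries a uniformly fine array of sensors. We ask how quickly that array may coarsen with the distance $d$ from the wall. We consider Navier--Stokes flows in a bounded Lipschitz domain, with arbitrary Dirichlet data, whose speed is at most $U$ and whose body force is at most $U^2/d$. We first prove that, after one turnover time and for $d\ge 2\nu/U$, the dissipation rate is bounded \emph{pointwise} by a multiple of $U^3/d$, up to a logarithmic factor. It follows that sufficiently strong nudging synchronizes exponentially when the sensor spacing is a small multiple of the local Kolmogorov length $(\nu^3d/U^3)^{1/4}$, again up to a logarithmic factor. This takes $O(\Rey^{3/2}\log^{3/2}\Rey)$ fixed sensors, in place of the $O(\Rey^2)$ given by the uniform theory, where $\Rey$ is the Reynolds number based on $U$. The exponents $1/4$ and $3/2$ are optimal for strong nudging if the array must keep working when further exact measurements are added. Indeed, any array of fewer than $c\,\Rey^{3/2}$ measurements acquires a false steady state, for some smooth no-slip flow in the class, after one suitable measurement is added.
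\end{abstract}

\maketitle

\section{Introduction}

Data assimilation compensates for an unknown initial state by feeding measurements into a model while it runs. Sensors are costly, so one wants to know how many are needed and where they should stand. In a bounded container, the main geometric information available before the flow is known is the distance to the wall. This paper studies how the density of sensors should depend on it.

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain. The true velocity $u$ solves the Navier--Stokes equations (NSE)
\begin{equation}\label{NSE}
\partial_t u+(u\cdot\nabla)u-\nu\Delta u+\nabla p=f,\qquad \nabla\cdot u=0,\qquad\text{in }\Omega\times(0,\infty).
\end{equation}
The measurements are described by an orthogonal projection $J$ on $L^2(\Omega)^2$, whose rank is the number of scalar measurements. The nudging algorithm of Azouani, Olson and Titi \cite{AOT} computes
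\begin{equation}\label{DA}
\partial_t v+(v\cdot\nabla)v-\nu\Delta v+\nabla q=f+\mu J(u-v),\qquad\nabla\cdot v=0,
\end{equation}
with the same Dirichlet data as $u$, an arbitrary initial value, and a gain $\mu>0$.

Fang and Pakzad \cite{FP} prove that $v-u\to0$ for no-slip flows when the data are collected on an interior mesh of size $H$ and a wall layer of thickness $\delta$ is left unobserved. Their conditions make both $H$ and $\delta$ at most of order $G^{-1}$ relative to the size of the domain, where $G$ is the Grashof number. In effect, a bounded number of rows is removed from a uniform mesh with about $G^2$ cells. Almost all the sensors remain in the bulk, where they are spaced as closely as those next to the wall. We ask whether this is necessary:
\begin{center}
\emph{how quickly may the observation mesh coarsen away from the wall?}
\end{center}

\subsection*{Results in this paper}
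Let $d(x)=\operatorname{dist}(x,\partial\Omega)$ and $L=\max_\Omega d$. We consider all flows satisfying
\begin{equation}\label{class}
|u(x,t)|\le U,\qquad |f(x,t)|\le \frac{U^2}{d(x)} .
\end{equation}
The class includes bounded flows driven by moving walls or by inflow, and it allows any force with $|f|\le U^2/L$. No bound on derivatives is assumed. Define
\[
\ell=\frac{\nu}{U},\qquad d^+=\frac{d}{\ell},\qquad \Rey=\frac{UL}{\nu},\qquad
\eta=\Big(\frac{\nu^3d}{U^3}\Big)^{1/4}=\ell\,(d^+)^{1/4}.
\]
We assume $\Rey\ge1$ throughout. Our answer has three parts.

\begin{enumerate}
\item \emph{Gradients decay away from the wall} (Theorem~\ref{thm:grad} and Corollary~\ref{cor:wall}). For $t\ge L/U$ and $d^+\ge2$, the vorticity $\omega$ and the dissipation rate satisfy
\[
\nu\,\omega^2\le C\,\frac{U^3}{d}\log(e+d^+),\qquad
\nu|\nabla u|^2\le C\,\frac{U^3}{d}\log^3(e+d^+),
\]
with an absolute constant $C$. Steady unforced flows attain these bounds up to the logarithms.

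\item \emph{A graded mesh synchronizes} (Theorem~\ref{thm:main}). It suffices that
\[
H(x)\lesssim \frac{\ell\,(1+d^+)^{1/4}}{\log^{3/4}(e+d^+)},\qquad \delta\lesssim \ell,\qquad \mu\gtrsim\frac{U^2}{\nu}.
\]
One fixed mesh of $O(\Rey^{3/2}\log^{3/2}\Rey)$ volume elements then recovers every flow in the class, from every initial guess.

\item \emph{The exponents are optimal for reliable arrays} (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:count}). Call an array reliable if it recovers every flow in the class, and still does so when any further exact measurements are added. The graded mesh is reliable. For large $\Rey$ and $\mu\gtrsim U^2/\nu$, every reliable array has at least $c\,\Rey^{3/2}$ measurements, whether or not they are local.
\end{enumerate}

The length $\eta$ is the Kolmogorov length of the dissipation rate $U^3/d$. In the phenomenology of three-dimensional wall turbulence, the same powers of $d$ describe averages in the logarithmic layer \cite{Pope}. Here they appear as bounds for each individual two-dimensional flow.

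\subsection{\textit{Uniform} Continuous Data Assimilation and Earlier Work}
The analysis in \cite{AOT} uses a single resolution throughout the domain and needs $O(G^2)$ observations for no-slip walls. Biswas, Bradshaw and Jolly \cite[Theorem 2.2]{BBJ} showed that a wall layer of relative thickness about $G^{-1}$ may be omitted. The use of Hardy's inequality for this purpose, which we adopt, is from \cite{FP}. For flows of speed at most $U$, the same energy argument bounds the nonlinear term by $U\|u-v\|\,\|\nabla(u-v)\|$. It then requires $H\lesssim\ell$ everywhere, that is, $O(\Rey^2)$ cells. It is known that no upper bound on $\mu$ is needed when the interpolant is an orthogonal projection \cite{GNT,DLR}.

Del Sarto and Priyasad \cite{DP} use boundary observations alone, for Navier-slip walls and under a smallness condition on the mean strain. Wang and Zaki \cite{WZ} found numerically, in three-dimensional channel flow, that the tolerable thickness of an unobserved layer depends on its position relative to the wall. The exponent $3/2$ is familiar from the upper bounds of Miranville and Wang \cite{MW} and Doering and Wang \cite{DW} on the attractor dimension of boundary-driven flows. Their Reynolds number is based on the imposed velocity, and a dimension bound does not by itself locate sensors.

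Our gradient estimate is a local and quantitative form of the planar Liouville theorem of Koch, Nadirashvili, Seregin and \v Sver\'ak \cite{KNSS}. For bounded data in the whole plane, decay of the vorticity like $t^{-1/2}$ in mean square over large discs is proved in \cite[(1.16)]{Gallay}. In a cylinder, Gallay and Slijep\v cevi\'c obtained this rate pointwise, with a constant depending on the Reynolds number; see \cite[Theorem 1.3]{Gallay}. Those results assume only a bound on the initial data. Ours assumes a bound on the velocity over a time interval, but it is pointwise and local, and its constant is absolute. The proof combines $L^p$ estimates for the vorticity with the classical integration by parts behind the Gagliardo--Nirenberg inequalities and the gradient bounds of \cite{LSU}.

\subsection*{Organization of this paper}
Section~\ref{sec:prelim} fixes the setting and recalls the standard tools. Section~\ref{sec:mesh} constructs the graded mesh and counts its cells. Sections~\ref{sec:grad} and~\ref{sec:sync} prove the gradient estimate and synchronization. Sections~\ref{sec:kov} and~\ref{sec:circ} test these results on explicit flows, and Section~\ref{sec:disc} discusses their limits.

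\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $B_r(x)$ for an open disc, with $B_r=B_r(0)$. The spaces $\mathbf H$ and $\mathbf V$ are the closures of the smooth, compactly supported, divergence-free fields in $L^2(\Omega)^2$ and $H^1_0(\Omega)^2$. Constants $c,C$ are positive and absolute unless stated otherwise. Hardy's inequality on a bounded Lipschitz domain \cite{Necas} reads
\begin{equation}\label{Hardy}
\|\phi/d\|\le C_\Omega\|\nabla\phi\|,\qquad\phi\in H^1_0(\Omega).
\end{equation}
The constant $C_\Omega$ is unchanged by dilations, so it depends only on the shape of $\Omega$.

\begin{defn}
A \emph{solution} of the NSE in an open subset of space-time is a distributional solution with $u,f\in L^\infty_{\rm loc}$ and $\nabla u\in L^2_{\rm loc}$. An \emph{admissible flow} is a solution in $\Omega\times(0,\infty)$ that satisfies \eqref{class} almost everywhere.
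\end{defn}

Let $u$ be admissible. By a solution of \eqref{DA} we mean a field $v=u-w$, where $w\in C([0,\infty);\mathbf H)\cap L^2_{\rm loc}([0,\infty);\mathbf V)$ is a weak solution of
\begin{equation}\label{err}
\partial_tw+\nabla\cdot(u\otimes w+w\otimes u-w\otimes w)-\nu\Delta w+\nabla(p-q)=-\mu Jw .
\end{equation}
The condition $w\in\mathbf V$ says that $v$ and $u$ have the same boundary values. Since $u$ is bounded, the terms containing $u$ or $J$ are bounded operators from $\mathbf H$ to $\mathbf V'$. The usual two-dimensional Galerkin argument \cite{Temam} therefore gives a unique solution for each $w(0)\in\mathbf H$, and
\begin{equation}\label{energy}
\frac12\frac{d}{dt}\|w\|^2+\nu\|\nabla w\|^2+\mu\|Jw\|^2=\int_\Omega u\cdot(w\cdot\nabla)w\,dx .
\end{equation}

We also use the interior De Giorgi--Nash--Moser estimate \cite[Chapter III, Theorems 8.1 and 10.1]{LSU}. Let $P_r=B_r\times(-r^2,0]$.

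\begin{prop}\label{prop:DGNM}
There are absolute constants $\alpha\in(0,1)$ and $C$ such that every weak solution $\zeta\in L^\infty_tL^2_x\cap L^2_tH^1_x$ of
\[
\partial_t\zeta-\Delta\zeta+b\cdot\nabla\zeta=\nabla\cdot F\quad\text{in }P_1,\qquad |b|\le1,
\]
satisfies $\|\zeta\|_{C^{\alpha,\alpha/2}(P_{1/2})}\le C\big(\|\zeta\|_{L^2(P_1)}+\|F\|_{L^\infty(P_1)}\big)$.
\end{prop}

The vorticity $\omega=\partial_1u_2-\partial_2u_1$ of a solution satisfies
\begin{equation}\label{vort}
\partial_t\omega-\nu\Delta\omega=\nabla\cdot(F-u\omega),\qquad F=(f_2,-f_1).
\end{equation}
Both $\omega$ and $F-u\omega$ lie in $L^2_{\rm loc}$. By the energy estimate for the heat equation, $\omega$ is locally in $C_tL^2_x\cap L^2_tH^1_x$. Proposition~\ref{prop:DGNM}, applied on small cylinders, then shows that $\omega$ is locally H\"older continuous. Hence $u(\cdot,t)$ is $C^1$ for almost every $t$. Pointwise statements about $\nabla u$ are understood to hold outside a null set of times.

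\section{Mesh Construction}\label{sec:mesh}

We use the following logarithmic correction of the length $\eta$:
\begin{equation}\label{etastar}
\eta_*(x)=\ell\,\Big(\frac{s}{\log^3s}\Big)^{1/4},\qquad s=21+d^+(x).
\end{equation}
Since $21>e^3$, the derivative of $(s/\log^3s)^{1/4}$ lies between $0$ and $1$ for $s\ge21$. Its value at $s=21$ lies between $1/2$ and $1$. Thus $\eta_*$ is $1$-Lipschitz, and
\begin{equation}\label{etabounds}
\ell/2\le\eta_*\le\ell+d,\qquad \eta_*\le \ell\,\Rey^{1/4}.
\end{equation}
The last inequality follows from $s\le22\,\Rey$ and $\log^3s\ge27$.

Let the observed region $\Omega_0\subset\Omega$ contain $\{d>\delta\}$, and let $H$ be a positive measurable function on $\Omega_0$. We say that an orthogonal projection $I_H$ on $L^2(\Omega)^2$ has \emph{local resolution $H$} if
\begin{equation}\label{approx}
\int_{\Omega_0}\frac{|\phi-I_H\phi|^2}{H(x)^2}\,dx\le\|\nabla\phi\|^2,\qquad\phi\in\mathbf V .
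\end{equation}
The basic example is given by volume elements. Here $\Omega_0$ is a finite union of squares with disjoint interiors, and $I_H\phi$ equals the mean of $\phi$ on each square and vanishes elsewhere. Poincar\'e's inequality on each square gives \eqref{approx}, with $H(x)$ the side of the square containing $x$.

\begin{prop}\label{prop:mesh}
Let $0<c_0\le1$ and $\delta=c_0\ell/C_\Omega$. There is a family of closed squares in $\Omega$, with disjoint interiors, that covers $\{d>\delta\}$, satisfies $H\le c_0\eta_*$, and has at most
\[
C\,\Rey^{3/2}\log^{3/2}(21+\Rey)
\]
members. Here $C$ depends only on $c_0$ and the shape of $\Omega$.
\end{prop}

\begin{proof}
Call a closed dyadic square $S$ of side $h_S$ \emph{fine} if $S\subset\Omega$ and $h_S\le c_0\min_S\eta_*$. The maximal fine squares cover $\Omega$ and have disjoint interiors. We keep those that meet $\{d>\delta\}$.

We claim that each retained square satisfies $\max_S\eta_*\le Ch_S$. Its parent $S'$ has diameter less than $3h_S$ and is not fine. If $S'\not\subset\Omega$, then $d\le3h_S$ on $S$. In particular $\delta\le3h_S$, and \eqref{etabounds} gives $\eta_*\le\ell+3h_S\le Ch_S$ on $S$. If $S'\subset\Omega$, then
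\[
2h_S>c_0\min_{S'}\eta_*\ge c_0\big(\max_S\eta_*-3h_S\big),
\]
and the claim follows again.

The number of retained squares is therefore
\[
\sum_S\int_S\frac{dx}{h_S^2}\le C\int_\Omega\frac{dx}{\eta_*^2}\le C\,\ell^{-3/2}\log^{3/2}(21+\Rey)\int_\Omega d^{-1/2}\,dx .
\]
In a Lipschitz domain $|\{d<y\}|\le CLy$, so the last integral is at most $CL^{3/2}$.
\end{proof}

\section{Rigorous Analysis; Velocity Gradients}\label{sec:grad}

\begin{thm}\label{thm:grad}
Let $u$ be a solution of the NSE in an open set containing the cylinder $B_r(x_0)\times(t_0-r/U,\,t_0]$. Suppose that $|u|\le U$ and $|f|\le U^2/r$ in this cylinder, and that $R:=Ur/\nu\ge1$. Then
\[
|\omega(x_0,t_0)|\le C\,\frac Ur\,R^{1/2}\log^{1/2}(e+R),\qquad
|\nabla u(x_0,t_0)|\le C\,\frac Ur\,R^{1/2}\log^{3/2}(e+R).
\]
\end{thm}

\begin{re}
Standard parabolic regularity gives $|\nabla u|\le CU^2/\nu=C(U/r)R$. The reason for the gain is that, in two dimensions, vorticity is not amplified in transit. A structure with velocity $U$ and vorticity $\omega$ has width about $U/\omega$, and viscosity removes it in a time $U^2/(\nu\omega^2)$. It cannot travel the distance $r$ unless this time exceeds $r/U$.
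\end{re}

\begin{proof}
After translation and scaling, $(x_0,t_0)=(0,0)$, $U=r=1$ and $\nu=1/R$. Then $|u|\le1$ and $|F|\le1$ in $P_1$. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $P'=B_{3/4}\times(-3/4,0]$ and vanishes near the bottom and the lateral boundary of $P_1$.

In this proof the pressure plays no role, and $p\ge2$ denotes an even integer. No constant depends on $p$. Put $\varphi=\chi^{p+2}$ and
\[
X=\|\chi\omega\|_{L^{p+2}(P_1)},\qquad D=\iint_{P_1}\varphi\,\omega^{p-2}|\nabla\omega|^2 .
\]
Both are finite by Section~\ref{sec:prelim}. We will use
\begin{equation}\label{aux}
|\partial_t\varphi|+|\nabla\varphi|\le Cp\,\chi^{p+1},\qquad
\iint_{P_1}|\chi\omega|^j\le\pi X^j\quad(0\le j\le p+2).
\end{equation}
The first two steps prove that
\begin{equation}\label{moment}
X^2\le C(pR+p^2).
\end{equation}
For this we may assume $X>0$.

\smallskip
\emph{Step 1: the equation bounds $D$ from above.}
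Test \eqref{vort} with $\varphi\,\omega^{p-1}$, use $\nabla\cdot u=0$, and drop the nonnegative term at $t=0$. This gives
\begin{align*}
\frac{p-1}{R}\,D\le{}&\frac1p\iint(\partial_t\varphi+u\cdot\nabla\varphi)\,\omega^p-\frac1R\iint\omega^{p-1}\nabla\varphi\cdot\nabla\omega\\
&-(p-1)\iint\varphi\,\omega^{p-2}F\cdot\nabla\omega-\iint\omega^{p-1}F\cdot\nabla\varphi .
\end{align*}
Estimating the four terms in order by \eqref{aux} and the Cauchy--Schwarz inequality, we find
\[
\frac pR\,D\le C\Big(X^p+\frac pR\,D^{1/2}X^{p/2}+p\,D^{1/2}X^{p/2-1}+p\,X^{p-1}\Big).
\]
Absorb the factors $D^{1/2}$ by Young's inequality, and use $X^{p-1}\le R^{-1}X^p+RX^{p-2}$. After multiplication by $pR$,
\begin{equation}\label{upperD}
p^2D\le C(pR+p^2)X^p+Cp^2R^2X^{p-2}.
\end{equation}

\smallskip
\emph{Step 2: the velocity bound controls $D$ from below.}
Write one factor $\omega$ as $\partial_1u_2-\partial_2u_1$ and integrate by parts in space. Since $|u|\le1$,
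\begin{align*}
X^{p+2}&=\iint\varphi\,\omega^{p+1}(\partial_1u_2-\partial_2u_1)\le\iint|\nabla(\varphi\,\omega^{p+1})|\\
&\le(p+1)\,D^{1/2}X^{(p+2)/2}+Cp\,X^{p+1}.
\end{align*}
Dividing by $X^{(p+2)/2}$ and squaring yields $X^{p+2}\le Cp^2D+Cp^2X^p$. With \eqref{upperD}, this gives
\[
X^4\le C(pR+p^2)X^2+Cp^2R^2,
\]
which implies \eqref{moment}.

\smallskip
\emph{Step 3: the vorticity.}
Let $\Lambda=\log(e+R)$ and $K=(R\Lambda)^{1/2}\ge1$. Choose the even integer $p\in[\Lambda,\Lambda+2)$. Then $p\le3\Lambda\le CR$, so $X\le CK$.

Set $\rho=1/(4R)$. For $x\in B_{1/2}$, the cylinder $B_\rho(x)\times(-R\rho^2,0]$ lies in $P'$ and has measure $\pi/(256R^3)$. The function $\zeta(y,\tau)=\omega(x+\rho y,R\rho^2\tau)$ solves the equation of Proposition~\ref{prop:DGNM}, with drift and flux bounded by $1/4$. By H\"older's inequality,
\[
\|\zeta\|_{L^2(P_1)}\le CR^{3/(p+2)}X\le CK .
\]
The proposition therefore gives
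\begin{equation}\label{holder}
\sup_{B_{1/2}}|\omega(\cdot,0)|\le CK,\qquad
|\omega(y,0)-\omega(0,0)|\le CK\Big(\frac{|y|}{\rho}\Big)^{\alpha}\quad\text{for }|y|<\frac\rho2 .
\end{equation}
This proves the first assertion.

\smallskip
\emph{Step 4: the full gradient.}
We work at $t=0$. Choose $\theta\in C_c^\infty(B_{1/2})$ with $0\le\theta\le1$ and $\theta=1$ on $B_{1/4}$. Let $\tilde u$ be the convolution of $\theta\omega$ with the Biot--Savart kernel $(-y_2,y_1)/(2\pi|y|^2)$. Then $|\tilde u|\le CK$. In $B_{1/4}$ the field $u-\tilde u$ has zero divergence and zero curl, so it is harmonic, and $|\nabla(u-\tilde u)(0)|\le CK$.

The matrix $\nabla\tilde u(0)$ is a fixed multiple of $\omega(0)$ plus a principal value integral of $\theta\omega$. The kernel of that integral is $O(|y|^{-2})$ and has zero mean on circles. By \eqref{holder},
\[
|\nabla\tilde u(0)|\le CK+C\int_{|y|<\rho/2}\frac{|\omega(y)-\omega(0)|}{|y|^2}\,dy+C\int_{\rho/2<|y|<1/2}\frac{K}{|y|^2}\,dy\le CK\Lambda .
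\]
This proves the second assertion.
\end{proof}

\begin{cor}\label{cor:wall}
For every admissible flow, $t\ge L/U$ and $d^+(x)\ge2$,
\[
\nu\,\omega^2\le C\,\frac{U^3}{d}\log(e+d^+),\qquad
\nu|\nabla u|^2\le C\,\frac{U^3}{d}\log^3(e+d^+),\qquad
|\nabla u|\le\frac{C\nu}{\eta_*^2}.
\]
\end{cor}

\begin{proof}
Take $r=d(x)/2$. On $B_r(x)$ we have $d\ge r$, and hence $|f|\le U^2/r$. Theorem~\ref{thm:grad} applies with $R=d^+(x)/2$ and gives the first two bounds. The third follows from the second, because $e+d^+\le21+d^+\le12d^+$.
\end{proof}

\begin{re}
For an unforced solution in $\R^2\times(0,\infty)$ with $|u|\le U$, the choice $r=Ut$ gives
\[
\|\omega(t)\|_{L^\infty}\le \frac{CU}{\sqrt{\nu t}}\,\log^{1/2}\Big(e+\frac{U^2t}{\nu}\Big),\qquad t\ge\frac{\nu}{U^2}.
\]
For a bounded unforced solution in $\R^2\times(-\infty,0)$, letting $r\to\infty$ gives $\nabla u=0$. This is the planar Liouville theorem of \cite{KNSS}.
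\end{re}

\section{Rigorous Analysis; Synchronization}\label{sec:sync}

\begin{thm}\label{thm:main}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\Omega_0\supset\{d>\delta\}$, let $I_H$ satisfy \eqref{approx}, and assume
\begin{equation}\label{conditions}
H\le c_0\,\eta_*\ \text{ on }\Omega_0,\qquad \delta\le\frac{c_0}{C_\Omega}\,\frac{\nu}{U},\qquad \mu\ge\frac{U^2}{c_0^2\,\nu}.
\end{equation}
Let $J=I_H$, or let $J$ be any orthogonal projection whose range contains that of $I_H$. Then, for every admissible flow $u$ and every solution $v$ of \eqref{DA},
\[
\|u(t)-v(t)\|\le e^{-\gamma(t-t_0)}\|u(t_0)-v(t_0)\|,\qquad t\ge t_0\ge\frac LU,\qquad \gamma=\frac UL\sqrt{\Rey}.
\]
In particular, this holds for the volume elements of Proposition~\ref{prop:mesh}.
\end{thm}

\begin{re}
The algorithm is unchanged from \cite{AOT,FP}, and the mesh depends only on $\Omega$ and $\nu/U$. The cells next to the wall have size about $L\,\Rey^{-1}$. Those in the bulk have size about $L\,\Rey^{-3/4}$, up to the logarithm. The proof never uses $\nabla u$ near the wall, so corners and discontinuous boundary data cause no difficulty.
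\end{re}

\begin{proof}
Let $w=u-v$, and set
\[
\cD=\nu\|\nabla w\|^2+\mu\|Jw\|^2,\qquad E=\nu\int_\Omega\frac{|w|^2}{\eta_*^2}\,dx .
\]
We first bound the right side of \eqref{energy} in terms of $E$. The function $\theta=\min\{1,(d^+-2)_+\}$ has compact support in $\Omega$, and $|\nabla\theta|\le1/\ell$. Split $u=(1-\theta)u+\theta u$, and integrate by parts in the second term:
\begin{align*}
\int_\Omega u\cdot(w\cdot\nabla)w
&=\int_\Omega(1-\theta)\,u\cdot(w\cdot\nabla)w-\int_\Omega w\cdot(w\cdot\nabla)(\theta u)\\
&\le U\|w\|_{L^2(d<3\ell)}\|\nabla w\|+\frac U\ell\|w\|^2_{L^2(d<3\ell)}+\int_{d>2\ell}|\nabla u|\,|w|^2 .
\end{align*}
We have $U^2/\nu=U/\ell=\nu/\ell^2$, and $\eta_*\le4\ell$ where $d<3\ell$. Young's inequality and Corollary~\ref{cor:wall} thus give an absolute constant $C_0\ge1$ such that, for almost every $t\ge L/U$,
\begin{equation}\label{production}
\int_\Omega u\cdot(w\cdot\nabla)w\le\frac\nu4\|\nabla w\|^2+C_0E .
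\end{equation}

Next we bound $E$ in terms of $\cD$. Outside $\Omega_0$ we have $d\le\delta$, and we use $\eta_*\ge\ell/2$ and \eqref{Hardy}. In $\Omega_0$ we write $w=(w-I_Hw)+I_Hw$ and use \eqref{approx}. Since $\|I_Hw\|\le\|Jw\|$, the conditions \eqref{conditions} give
\begin{align*}
E&\le\frac{4\nu\,C_\Omega^2\delta^2}{\ell^2}\|\nabla w\|^2+2\nu\int_{\Omega_0}\frac{|w-I_Hw|^2}{\eta_*^2}+\frac{8\nu}{\ell^2}\|I_Hw\|^2\\
&\le6c_0^2\,\nu\|\nabla w\|^2+8c_0^2\,\mu\|Jw\|^2\le8c_0^2\,\cD .
\end{align*}
Choose $c_0^2=1/(32C_0)$, so that $C_0E\le\cD/4$. Then \eqref{energy} and \eqref{production} imply
\begin{equation}\label{final}
\frac12\frac d{dt}\|w\|^2+\frac12\cD+\frac\mu4\|Jw\|^2\le0 .
\end{equation}
Finally, \eqref{etabounds} gives $\nu/\eta_*^2\ge\gamma$. Hence $\cD\ge4E\ge4\gamma\|w\|^2$, and Gr\"onwall's inequality completes the proof.
\end{proof}

\begin{re}
Suppose the data carry an error $\xi\in L^\infty(0,\infty;L^2(\Omega)^2)$, so that the feedback is $\mu J(u+\xi-v)$. The right side of \eqref{final} becomes $-\mu(\xi,Jw)\le\frac\mu4\|Jw\|^2+\mu\|\xi\|^2$. Therefore
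\[
\limsup_{t\to\infty}\|u-v\|\le(\mu/\gamma)^{1/2}\limsup_{t\to\infty}\|\xi\| .
\]
\end{re}

\section{Sharpness Study I: Flow Behind a Grid}\label{sec:kov}

The factor $U^3/d$ in Corollary~\ref{cor:wall} cannot be reduced, even for steady flows with no body force.

\begin{prop}
Let $\Omega$ be convex and $d^+(x_0)\ge2$. There is a steady admissible flow with $f=0$ such that $\nu\,\omega(x_0)^2\ge c\,U^3/d(x_0)$.
\end{prop}

\begin{proof}
Put $\lambda=1/d(x_0)$ and $k^2=\lambda^2+U\lambda/(2\nu)$, with $k>0$. Using a supporting line at a boundary point nearest to $x_0$, choose coordinates in which $\Omega\subset\{x_1>0\}$ and $x_0=(1/\lambda,\pi/(2k))$. Kovasznay's flow \cite{Kov} is
\[
u=\frac U2\Big(1-e^{-\lambda x_1}\cos kx_2,\ -\frac\lambda k\,e^{-\lambda x_1}\sin kx_2\Big),\qquad
\omega=-\frac{U^2\lambda}{4\nu k}\,e^{-\lambda x_1}\sin kx_2 .
\]
It is divergence-free and satisfies $u\cdot\nabla\omega=\frac U2\partial_1\omega=\nu\Delta\omega$, so it solves the unforced NSE. Since $\lambda\le k$, we have $|u|\le U$ in $\Omega$. The condition $d^+(x_0)\ge2$ gives $k^2\le U\lambda/\nu$, and hence $\nu\,\omega(x_0)^2\ge U^3\lambda/(16e^2)$.
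\end{proof}

\section{Sharpness Study II: Forced Circular Flow}\label{sec:circ}

We now show that strain of this size can defeat a coarser array. For an orthogonal projection $I$ and a disc $B\subset\Omega$, let $n(I,B)$ be the rank of the restriction of $I$ to fields supported in $B$. It counts the independent measurements that see $B$. For volume elements it is at most twice the number of squares meeting $B$.

\begin{thm}\label{thm:sharp}
There are absolute constants $c_1,C_1>0$ with the following property. Let $x_0\in\Omega$, let $B=B_{d(x_0)/2}(x_0)$, and let $I$ be an orthogonal projection on $L^2(\Omega)^2$. Suppose that
\[
d^+(x_0)\ge C_1,\qquad n(I,B)\le c_1\,d^+(x_0)^{3/2},\qquad \mu\ge C_1\frac{U^2}{\nu}.
\]
Then there exist $g,u,f,v\in C_c^\infty(B)^2$, with $v\ne u$, such that $u$ is a steady admissible flow with force $f$, and $v$ is a steady solution of \eqref{DA} for the orthogonal projection $J$ onto $\operatorname{ran}I+\R g$.
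\end{thm}

\begin{re}
The added measurement $g$ and the flow depend on $I$ and $\mu$. The false state $v$ is close to $u$, but their distance does not decrease. The theorem does not say that nudging with $I$ alone must fail.
\end{re}

\begin{proof}
Translate and scale so that $B=B_1$ and $U=1$. Then $\nu=1/R$ with $R=d^+(x_0)/2$, the gain satisfies $\mu\ge C_1R$, and $d\le3$ on $B$. A smooth steady solution with $u$ and $f$ supported in $B$ is thus admissible if $|u|\le1$ and $|f|\le1/3$.

\smallskip
\emph{Step 1: a flow with large strain.}
Use polar coordinates $(\rho,\vartheta)$, and let $k=\sqrt R$. Fix $\chi\in C_c^\infty(1/4,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/2,3/4]$. Define
\[
m=M(\rho)\,e_\vartheta,\qquad M(\rho)=a\,\chi(\rho)\sin k\rho .
\]
The field $m$ is divergence-free, and $(m\cdot\nabla)m=-\nabla p$ for a smooth radial function $p$. Moreover $|\nabla^jm|\le Cak^j$ for $j=0,1,2$. Fix an absolute $a>0$ so small that $|m|\le1/2$ and $|\nu\Delta m|\le1/6$.

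For a vector $z$ with polar components $z_\rho,z_\vartheta$,
\[
z\cdot(z\cdot\nabla)m=\Big(M'-\frac M\rho\Big)z_\rho z_\vartheta .
\]
Let $A=\{1/2<\rho<3/4,\ \cos k\rho>1/2\}$. For large $R$ we have $|A|\ge c$, and $M'-M/\rho\ge ak/4$ on $A$.

\smallskip
\emph{Step 2: many disturbances that gain energy.}
Fix a divergence-free $\Phi\in C_c^\infty(B_1)^2$ with $\|\Phi\|_{L^2}=1$ and $b:=-\int\Phi_1\Phi_2>0$. For example, normalize $(-\partial_2\psi,\partial_1\psi)$, where $\psi=\beta(4y_1+4y_2)\,\beta(2y_1-2y_2)$ and $0\ne\beta\in C_c^\infty(-1,1)$.

Let $h=\kappa R^{-3/4}$, with an absolute $\kappa\ge1$ chosen below. Take a maximal $2h$-separated set $x_1,\dots,x_N$ in $A$. The discs $B_{2h}(x_j)$ cover $A$, so
\begin{equation}\label{many}
N\ge c\,\kappa^{-2}R^{3/2}.
\end{equation}
The discs $B_h(x_j)$ are disjoint, and they lie in $B$ when $R$ is large. Let $O_j$ be the rotation whose columns are $e_\rho(x_j)$ and $e_\vartheta(x_j)$, and put
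\[
\phi_j(x)=h^{-1}O_j\,\Phi\big(O_j^{\top}(x-x_j)/h\big).
\]
These fields are divergence-free and have unit norm. Define the differential operator and quadratic form
\[
\cL\phi=\nu\Delta\phi-(m\cdot\nabla)\phi-(\phi\cdot\nabla)m,\qquad
Q(\phi)=\mu(\cL\phi,\phi)-\|\cL\phi\|^2 .
\]
The transport term does not contribute to $(\cL\phi_j,\phi_j)$. Replacing $\nabla m$ by its value at $x_j$ changes this quantity by at most $Ck^2h$. Therefore
\[
(\cL\phi_j,\phi_j)\ge\frac{ab}4\,k-C\nu h^{-2}-Ck^2h
=\Big(\frac{ab}4-\frac C{\kappa^2}\Big)R^{1/2}-C\kappa R^{1/4}\ge\frac{ab}8\,R^{1/2},
\]
if we first fix $\kappa$ large and then take $R$ large. Also
\[
\|\cL\phi_j\|\le C(\nu h^{-2}+h^{-1}+k)\le CR^{3/4}.
\]
Since $\mu\ge C_1R$, a large $C_1$ gives $Q(\phi_j)>0$ for every $j$. The supports are disjoint and $\cL$ is local, so $Q$ is positive definite on the span of the $\phi_j$.

Now keep the same centres and replace $h$ by a much smaller radius. The viscous term then dominates, and $(\cL\phi_j,\phi_j)<0$. This gives a second $N$-dimensional space, on which $Q$ is negative definite.

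\smallskip
\emph{Step 3: a disturbance hidden from $I$.}
Among divergence-free fields in $C_c^\infty(B)^2$, the subspace
\[
W=\{\phi:\ I\phi=0,\ I\cL\phi=0\}
\]
has codimension at most $2n(I,B)$. By \eqref{many}, this is less than $N$ if $c_1$ is small. Hence $W$ contains fields $\phi_+$ and $\phi_-$ with $Q(\phi_+)>0>Q(\phi_-)$. They are linearly independent, so the segment joining them contains a nonzero $\phi\in W$ with $Q(\phi)=0$.

Set $g=\cL\phi$, which is orthogonal to the range of $I$. If $g\ne0$, then $I\phi=0$ and $Q(\phi)=0$ give $J\phi=g\,(g,\phi)/\|g\|^2=g/\mu$. If $g=0$, then $J\phi=I\phi=0$. In both cases
\begin{equation}\label{neutral}
\mu J\phi=\cL\phi .
\end{equation}

\smallskip
\emph{Step 4: the false steady state.}
For $\varepsilon>0$ define
\[
u=m+\varepsilon\phi,\qquad v=m-\varepsilon\phi,\qquad f=(u\cdot\nabla)u-\nu\Delta u+\nabla p .
\]
Then $f=-\nu\Delta m+O(\varepsilon)$ uniformly, and $f$ is supported in $B$. So $u$ is admissible for small $\varepsilon$. The terms quadratic in $\varepsilon$ are the same for $u$ and $v$. By \eqref{neutral},
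\[
(v\cdot\nabla)v-\nu\Delta v+\nabla p=f+2\varepsilon\cL\phi=f+\mu J(u-v).
\]
Thus $v\neq u$ is a steady solution of \eqref{DA}.
\end{proof}

\begin{defn}
An orthogonal projection $I$ is \emph{reliable at gain $\mu$} if $\|u(t)-v(t)\|\to0$ for every orthogonal projection $J$ with $\operatorname{ran}J\supset\operatorname{ran}I$, every admissible flow $u$, and every solution $v$ of \eqref{DA}.
\end{defn}

\begin{cor}\label{cor:count}
There is an absolute constant $C_2$ such that, for $\Rey\ge C_2$ and $\mu\ge C_2U^2/\nu$, the least rank $N_*$ of a projection reliable at gain $\mu$ satisfies
\[
c\,\Rey^{3/2}\le N_*\le C\,\Rey^{3/2}\log^{3/2}\Rey .
\]
Here $c$ is absolute and $C$ depends only on the shape of $\Omega$.
\end{cor}

\begin{proof}
The upper bound follows from Proposition~\ref{prop:mesh} and Theorem~\ref{thm:main}. For the lower bound, apply Theorem~\ref{thm:sharp} at a point with $d(x_0)=L$.
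\end{proof}

\begin{re}
Theorem~\ref{thm:sharp} also gives the local spacing. Suppose that $d^+(x_0)\ge C_1$ and that all squares meeting $B$ have side at least $K\eta(x_0)$, where $K\eta(x_0)\le d(x_0)$. Comparing areas gives $n(I_H,B)\le CK^{-2}d^+(x_0)^{3/2}$. For a large absolute $K$, the array is then not reliable at any gain $\mu\ge C_1U^2/\nu$. Likewise, if the layer $\{d^+<2C_1\}$ carries no sensor and $\Rey\ge C_1$, then $n(I_H,B)=0$ at a point with $d^+(x_0)=C_1$. So, for reliability, the condition on $H$ in \eqref{conditions} is sharp up to its logarithm, and the condition on $\delta$ is sharp up to a constant.
\end{re}

\section{Discussion}\label{sec:disc}

Although a thin layer at the wall can be left unobserved, the finest resolution is needed immediately outside that layer. Under \eqref{class}, only the wall can supply vorticity of size $U^2/\nu$, and viscosity weakens it as it travels inward. The spacing of the sensors may therefore grow like the fourth root of the wall distance. At high Reynolds number this saves a factor $\Rey^{1/2}$, up to logarithms. Removing the wall layer from a uniform mesh saves only a fraction of order $\Rey^{-1}$ of its cells.

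Three limitations should be kept in mind. First, $U$ is a bound on the true flow. It is finite, after any initial transient, for no-slip flows with bounded force in a smooth domain, but we do not estimate it in terms of $G$ or of the boundary data. Our count is thus a count in the Reynolds number, and is not an unconditional replacement for the Grashof bounds of \cite{AOT,FP}. Second, we do not know whether the logarithms are necessary. Third, the lower bound concerns strong nudging and arrays that tolerate additional data. A particular array without this property, a weaker gain, or a different algorithm may manage with fewer measurements.

Finally, Step 1 in the proof of Theorem~\ref{thm:grad} relies on the absence of vortex stretching. The energy argument of Section~\ref{sec:sync} is not tied to two dimensions, but a graded theory in three dimensions would need a substitute for Corollary~\ref{cor:wall}.

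\end{document}
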